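\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{\LARGE \bf An Area Law for Nonuniform Coverage\\ from Noisy Scalar Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many noisy point measurements of an unknown density $n$ mobile agents need in order to cover the cube $[0,1]^d$, when the goal is to minimize the largest density-weighted travel time to the nearest agent. The density is $\Lambda$-Lipschitz and lies between fixed positive bounds, and the noise is bounded. Each agent's share of the domain is about $R=1+\Lambda n^{-1/d}$ terrain features across, so mapping it takes order $R^d$ measurements. We show that, for all fixed $\epsilon,\eta>0$, coverage within a factor $1+\epsilon$ of the global optimum can be found from $O(R^{d-1+\eta}\log 2n)$ measurements per agent. Conversely, order $R^{d-1}$ are necessary when $\epsilon$ is small and $n$ lies between a large constant and a small multiple of $\Lambda^d$. The cost of coverage is thus set by the surface area of the agents' regions rather than their volume. The main step is a nonadaptive random survey that estimates all travel times to fixed additive accuracy from $O(\Lambda^{d-1+\eta})$ measurements; in the plane, these lie on a tour of length $O(\Lambda^{\eta})$. The agents use memory, communication, and an exhaustive search for the final placement, and the constants grow very quickly as $\epsilon$ and $\eta$ decrease.
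\end{abstract}

\section{Introduction}

Vehicles sent to guard or monitor an unfamiliar region must learn something about it before they can decide where to stand. Their sensors typically report one noisy number at one location, and each reading costs time and travel. A basic question for any such task is how much of the environment has to be observed.

We consider this question for nonuniform coverage. A density $\rho$ describes how hard the terrain is to cross, the time needed to follow a curve is the integral of $\rho$ along it, and the agents seek stations that minimize the worst response time to a point of the domain. Davison, Leonard, Olshevsky and Schwemmer \cite{DLOS} solved this problem on a line from noisy samples of $\rho$, and proposed the line as a testing ground for the general case. Two things change in the plane and in space.

First, a distance on the line is an integral of $\rho$, so a single random sample gives an unbiased estimate of it. In higher dimensions a distance is a minimum of integrals over all routes. A narrow road can change it by a constant factor while occupying almost none of the domain, and the value of a piece of road depends on whether it connects to other pieces.

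Secondly, the obvious remedy is expensive. If $\rho$ is $\Lambda$-Lipschitz, a feature of width about $1/\Lambda$ can hide anywhere. Reconstructing $\rho$ to a small fixed uniform accuracy therefore takes order $\Lambda^d$ measurements, and in the unit square it takes a sweep of length of order $\Lambda$.

We mention the work closest to ours. Voronoi-based coverage laws for a known environment were developed in \cite{CMKB,CB}, and the density-weighted metric was brought to coverage in \cite{LL}. Leonard and Olshevsky \cite{LO} gave distributed laws on the line and asked about both higher dimensions and noisy samples; \cite{DLOS} answered the second question on the line. Coverage with an unknown density has been studied under basis-function and Gaussian process models \cite{SRS,WMS,PTZK}, where the density weights the importance of points and does not affect travel. Travel times for a known density can be computed on a full grid \cite{Tsi}. Taupin \cite{Tau} estimates such metrics from a point cloud that fills the domain, and treats an unknown density through a uniform estimate of it. These two approaches to travel times use samples throughout the volume.

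Our main result is that one full dimension can be saved, up to an arbitrarily small loss in the exponent, and that no more can be saved. For fixed small $\epsilon$ and a fixed, sufficiently large number of agents, $(1+\epsilon)$-optimal coverage requires $\Lambda^{d-1+o(1)}$ measurements. We also determine the dependence on $n$, up to the same loss and a logarithm.

The method owes its skeleton to recent algorithms for edit distance. Sampling on a tree of scales appears in \cite{AKO}. Mao and Rubinstein \cite{MR} exploit the fact that an optimal path is nearly straight at most scales, which for curves goes back to Jones \cite{Jones}. The almost-linear approximation scheme of OpenAI \cite{OAI} refines tables in rounds, applies optimistic online learning \cite{RS} inside a narrow band, and bounds its work by separating recursive calls that keep the round from those that lower it. Our survey has these features too. Those algorithms concern strings, where all paths cross the same ordered columns and the entire input may be read. Here curves move in every direction, the data are noisy, and most of the domain is never observed. We handle this with randomly marked cells, a trimmed estimator, a Lyapunov function containing an entropy term, and a percolation bound. The proof uses no theorem from those papers.

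Section \ref{sec:background} states the problem and summarizes the results. Section \ref{sec:main} gives the protocol, the theorems and their proofs. Section \ref{sec:discussion} discusses limitations.

\section{Background and summary of results}\label{sec:background}

Let $\Omega=[0,1]^d$, and let $\rho:\Omega\to[1,\kappa]$ be $\Lambda$-Lipschitz, where $\kappa>1$. Define
\[
d_\rho(x,y)=\inf_\gamma\int_\gamma\rho\,ds,\qquad
\Phi(x_1,\ldots,x_n)=\max_{y\in\Omega}\ \min_{i}\ d_\rho(y,x_i),
\]
where $\gamma$ ranges over curves from $x$ to $y$. Let $\Phi^*$ be the minimum of $\Phi$ over $\Omega^n$. For $d=1$ this is the coverage metric of \cite{DLOS}.

We extend $\rho$ to $\R^d$ by composing it with the nearest-point projection onto $\Omega$. The projection does not lengthen curves, so the Lipschitz bound and the distances between points of $\Omega$ are unchanged. A measurement outside $\Omega$ is taken at the projected point. Minimizing curves exist for every continuous density with values in $[1,\kappa]$, and we call them geodesics. A geodesic from $x$ to $y$ of Euclidean length $\ell$ satisfies
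\begin{equation}\label{geo}
|x-y|\le \ell\le d_\rho(x,y)\le\kappa|x-y|.
\end{equation}

A measurement at $z$ returns $\rho(z)+w$, where the noises $w$ are independent, have mean zero, and lie in $[-M,M]$. The agents know $n$, $\kappa$, $M$, their own labels and a common coordinate system. They need not know $\Lambda$. They may move to take measurements and, unlike the agents of \cite{DLOS}, they may store and exchange numbers. We write $x^{(N)}\in\Omega^n$ for the stations assigned to them after $N$ steps, where each agent takes at most one measurement per step.

The relevant measure of roughness is
\[
R=1+\Lambda n^{-1/d}.
\]
We will show that about $R^{d-1}$ steps suffice for any fixed accuracy, and that this is necessary for small fixed accuracy when $n_0\le n\le c\Lambda^d$. In that range the total number of measurements is about $n^{1/d}\Lambda^{d-1}$. This is the surface area, in units of the feature size $1/\Lambda$, of a partition of $\Omega$ into $n$ equal cubes.

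\section{Nonuniform coverage in $d$ dimensions from noisy scalar measurements}\label{sec:main}

We first describe the idea informally. Each agent surveys the travel times in its own region. A travel time at one scale is the least total cost of a chain of $b$ steps at the next smaller scale. Evaluating this recursion in full opens about $b^d$ small cells for each large cell. We want to open about $b^{d-1}$, which reveals only a few steps of any given chain.

We therefore improve the estimates in rounds. A large cell sees the previous round's estimates in all its small cells, but the current round's estimates in only a sparse random set of them. This is cheap provided there are far fewer rounds than scales. Using only the previous round would delay information by one round per scale, which is too slow. So among nearly straight chains we predict a good one from the past, and estimate its latest improvement from the random set. A Lyapunov argument shows that, along a geodesic, the average delay is then a small fraction of a round per scale.

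\subsection{A formal statement of the protocol}

\emph{Parameters of the survey.} The survey estimates distances between points of the unit cube for a $\lambda$-Lipschitz density $\rho:\R^d\to[1,\kappa]$. Its inputs are $\lambda\ge1$ and $\epsilon,\eta\in(0,1)$. It uses a small constant $\theta\in(0,1/10)$ and a large constant $\lambda_0$, both fixed in the proof of Theorem \ref{survey}. If $\lambda<\lambda_0$, replace $\lambda$ by $\lambda_0$. Set
\[
\nu=\eta/3,\quad H=\lceil\ln\lambda\rceil,\quad b=\lfloor H^{1/10}\rfloor,\quad q=b^{\nu-1},\quad
\ell_k=\frac{b^k}{\lambda H},\quad B_k=2\kappa\ell_k.
\]
Let $K$ be the largest integer with $\ell_K\le H^{-2}$, and let $T=\lceil\nu K\rceil$. The levels are $k=0,\ldots,K$ and the rounds are $t=1,\ldots,T$.

A \emph{$k$-cell} is a half-open cube of the lattice $\ell_k\Z^d$. A \emph{$k$-pair} is a pair $(x,y)$ with $|x-y|\le2\ell_k$; it belongs to the $k$-cell containing $x$. A \emph{$k$-link} is a pair of points of the grid $G_k=\ell_kH^{-3}\Z^d$ with
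$\ell_k/(2\kappa)\le|x-y|\le3\ell_k/2$.

\emph{Tables.} We will define a raw estimate $U^k_t$ for every $k$-link. The table of level $k$ and round $t$ is then
\begin{equation}\label{table}
V_t^k(x,y)=\min\Big\{B_k,\ \min_{1\le u\le t}\ \min_{(x',y')}\Big[\max\{U^k_u(x',y'),|x'-y'|\}+\kappa|x-x'|+\kappa|y-y'|\Big]\Big\},
\end{equation}
where $(x',y')$ ranges over $k$-links, and $V_0^k=B_k$. The table is nonincreasing in $t$ and $\kappa$-Lipschitz in each point. On $k$-pairs it satisfies $|x-y|\le V^k_t(x,y)\le B_k$. We define the tables everywhere, as if every cell had been measured, but only the entries needed for the output are ever evaluated.

At level $0$, let $\bar\rho$ be the mean of $H^4$ measurements at the center of a $0$-cell. For each link of that cell and each round, put
\[
U^0_t(x,y)=\big(\bar\rho+(\sqrt d+3)/H\big)|x-y|.
\]

Now fix a $k$-link $(x,y)$ with $k\ge1$, and let $c_i=x+(i/b)(y-x)$. A \emph{chain} is a sequence $z=(z_0,\ldots,z_b)$ in $G_k$ from $x$ to $y$ whose consecutive points form $(k-1)$-pairs. It is \emph{straight} if $|z_i-c_i|\le\ell_{k-1}/b^3$ for all $i$. Rounding the $c_i$ to $G_k$ gives a straight chain. Put
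\[
f_t(z)=\sum_{i=1}^bV_t^{k-1}(z_{i-1},z_i),\qquad
a_{i,t}(z)=\big(V_{t-1}^{k-1}-V_t^{k-1}\big)(z_{i-1},z_i).
\]
The improvement of $z$ in round $t$ is $g_t(z)=f_{t-1}(z)-f_t(z)=\sum_ia_{i,t}(z)$.

In each round, mark each $(k-1)$-cell with probability $q$, independently over cells, rounds and levels. We call these the level-$k$ marks; they are shared by all $k$-links. The index $i$ is marked when the $(k-1)$-cell containing $c_{i-1}$ is marked. We estimate $g_t$ by the trimmed sum
\begin{equation}\label{trim}
\widehat g_t(z)=\int_0^\infty\Big(q^{-1}\,\#\{i\text{ marked in round }t:\ a_{i,t}(z)>s\}-\lfloor\theta b\rfloor\Big)_+ds.
\end{equation}
Let $\alpha=\theta b^2/(4B_k)$, and define a probability distribution on the straight chains by
\[
p_t(z)\propto\exp\big(-\alpha[L_{t-1}(z)+f_{t-1}(z)]\big),\qquad
L_t=\sum_{u=1}^t\big[f_{u-1}-(1-\theta)\widehat g_u\big].
\]
Writing $\langle\cdot\rangle_t$ for the average under $p_t$, we set
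\begin{equation}\label{update}
U^k_t(x,y)=\min\Big\{\min_{\text{all chains }z}f_{t-1}(z),\ \ \langle f_{t-1}-\widehat g_t\rangle_t+B_k/H^2\Big\}.
\end{equation}

\emph{Output of the survey.} For $x,y$ in the unit cube, let $D(x,y)$ be the least value of $\sum_jV^K_T(y_{j-1},y_j)$ over sequences from $x$ to $y$ whose consecutive points form $K$-pairs. The intermediate points must lie in $G_K$, within distance $\kappa\sqrt d+1$ of the cube. Fix a net of $O(\epsilon^{-d})$ points of the cube that comes within $\epsilon/(4\kappa)$ of every point of the cube. The survey returns $D$ on pairs of net points. We let $\widehat D(x,y)$ be its value at the net points nearest to $x$ and $y$.

Proposition \ref{cost} below shows that the marks alone determine a sufficient set of measurements and a tour through them. If this plan has more than $\lambda^{d-1+\eta}$ measurements, or if $d\ge2$ and its tour is longer than $\lambda^{d-2+\eta}$, the survey aborts without measuring and returns zero.

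\emph{The coverage protocol.} Let $m=\lfloor n^{1/d}\rfloor$, $\Gamma=\kappa\sqrt d/m$ and $a=1/m+2\Gamma$. Partition $\Omega$ into $m^d$ equal cubes $\Omega_i$, and let $\Omega_i^+$ be the concentric cube of side $a$. Let $C(\epsilon,\eta)$ be the constant of Theorem \ref{survey}. Fix a sequence $\epsilon_j\downarrow0$ in $(0,1)$ that decreases so slowly that $C(\epsilon_j,\epsilon_j)=O(j)$.

In stage $j=1,2,\ldots$, each agent $i\le m^d$ surveys $\Omega_i^+$, rescaled to the unit cube, with $\lambda=2^j$ and $\epsilon=\eta=\epsilon_j$. It does so $\lceil8(j+\ln n)\rceil$ times independently, takes entrywise medians, and scales back. Each survey is allotted the number of steps allowed by Theorem \ref{survey}. The agents then share these tables, each of which has $O(\epsilon_j^{-2d})$ entries.

For $y\in\Omega_i$, let $D_j(y,x)$ be the smaller of $\Gamma$ and agent $i$'s estimate if $x\in\Omega_i^+$, and let it be $\Gamma$ otherwise. The new stations minimize $\max_y\min_iD_j(y,x_i)$, with a common rule for ties. This is a finite problem, since $D_j$ is piecewise constant. The stations remain assigned until the next stage ends.

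\subsection{Main results}

Our first theorem is the guarantee for the coverage protocol.

\begin{thm}\label{main}
Under the coverage protocol, $\Phi(x^{(N)})\to\Phi^*$ with probability one. Moreover, for all $\epsilon,\eta\in(0,1)$ there is a constant $C$, depending only on $d,\kappa,M,\epsilon,\eta$, and a deterministic
\[
N_0\le C R^{\,d-1+\eta}\ln(2n)
\]
such that, with probability at least $1-\epsilon$, we have $\Phi(x^{(N)})\le(1+\epsilon)\Phi^*$ for all $N\ge N_0$. If $d\ge2$, each agent can take its measurements in the first $N_0$ steps along a path of length at most $Cn^{-1/d}R^{\,d-2+\eta}\ln(2n)$.
\end{thm}

The exponent $d-1$ cannot be lowered, even by a central planner with exact sensors.

\begin{thm}\label{lower}
For each $d\ge1$ and $\kappa>1$ there are $\epsilon_0,c,n_0>0$ with the following property. Let $n_0\le n\le c\Lambda^d$, and consider any randomized procedure that takes at most $c\,n^{1/d}\Lambda^{d-1}$ adaptively chosen, noiseless measurements in total and outputs $x\in\Omega^n$. Then there is a $\Lambda$-Lipschitz $\rho:\Omega\to[1,\kappa]$ for which
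$P\big(\Phi(x)\le(1+\epsilon_0)\Phi^*\big)\le1/10$.
\end{thm}

Theorem \ref{main} rests on the following statement about travel times.

\begin{thm}\label{survey}
For all $\epsilon,\eta\in(0,1)$ there is a constant $C=C(\epsilon,\eta)$, depending also on $d,\kappa,M$, such that for every $\lambda\ge1$ and every $\lambda$-Lipschitz $\rho:\R^d\to[1,\kappa]$ the survey satisfies
\[
P\Big(\sup_{x,y\in[0,1]^d}|\widehat D(x,y)-d_\rho(x,y)|\le\epsilon\Big)\ge\frac34.
\]
It takes at most $C\lambda^{d-1+\eta}$ measurements, at points chosen in advance and independently of $\rho$, all within $\kappa\sqrt d+2$ of the cube. If $d\ge2$, these points lie on a tour of length at most $C\lambda^{d-2+\eta}$.
\end{thm}

An agent that is called to a point also needs a route, which it can find at a similar cost.

\begin{cor}\label{route}
Let $d\ge2$ and fix $\epsilon,\eta\in(0,1)$. For $\rho$ as in Theorem \ref{survey} and given $x,y\in[0,1]^d$, $O(\lambda^{d-1+\eta})$ adaptive measurements suffice to find, with probability at least $3/4$, a polygonal path $\gamma$ from $x$ to $y$ with $\int_\gamma\rho\,ds\le d_\rho(x,y)+\epsilon$.
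\end{cor}

\subsection{Proofs}

Until Theorem \ref{survey} is proved, we hold $d,\kappa,M,\eta,\theta$ fixed and take $\lambda$ large. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\lambda\to\infty$ and are uniform in $\rho$, the level and the location. We will often use
\begin{equation}\label{sizes}
K=(1+o(1))\frac{H}{\ln b},\qquad T\le K<H,\qquad b^K\le\lambda,\qquad b^8=o(T).
\end{equation}
Let $\mathcal F_k$ be generated by all the noises and all the marks of levels at most $k$, and let $\mathcal F_{-1}$ be trivial. The tables of level $k$ are $\mathcal F_k$-measurable.

Before studying accuracy, we check that the survey needs only a small part of the tables.

\begin{prop}\label{cost}
The output depends on a set of measurements determined by the marks and lying within $\kappa\sqrt d+2$ of the cube. Their expected number is at most $\lambda^{d-1+2\nu+o(1)}$. If $d\ge2$, they lie on a tour of expected length at most $\lambda^{d-2+2\nu+o(1)}$.
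\end{prop}

\begin{proof}
Let the \emph{call} $(k,t,Q)$ be the task of computing $V^k_u$, for all $u\le t$, on the pairs belonging to the $k$-cell $Q$. A call with $t=0$ needs nothing, and we discard it. A call with $k=0$ needs $H^4$ measurements. The output needs $O(\ell_K^{-d})=\lambda^{o(1)}$ calls with $k=K$ and $t=T$.

Let $k,t\ge1$. Only links starting within $2\ell_k$ of $Q$ matter in (\ref{table}), and their chains stay within $4\ell_k$ of $Q$. This region meets at most $(11b)^d$ cells of level $k-1$. By (\ref{trim}) and (\ref{update}), the table $V_t^{k-1}$ is used only on marked steps of straight chains. Such a step belongs to a cell that equals or touches a cell marked in round $t$. So it suffices to call those cells with round $t$, and the remaining cells with round $t-1$. A given cell keeps the round $t$ with probability at most $3^dq$.

A descending sequence of $i$ calls is specified by its cells and by the set of steps at which the round drops. That set has fewer than $T$ elements, and marks of different levels are independent. Hence the expected number of calls at level $K-i$ is at most
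\[
\lambda^{o(1)}(11b)^{di}\,2^i\,3^{di}q^{\,i-T}\le\lambda^{\nu+o(1)}\,b^{(d-1+\nu)i}.
\]
Here we used $K=o(\ln\lambda)$ and $q^{-T}\le b^T\le b\lambda^\nu$. Taking $i=K$ bounds the number of measurements.

For the tour, visit the cell centers in depth-first order of the calls. A call at level $K-i$ adds length $O(b^{1-i})$, and summing over $i\le K$ gives the claim for $d\ge2$. Finally, every cell called lies within $\sum_kO(\ell_k)=o(1)$ of a top-level cell that is called, which gives the stated location.
\end{proof}

The accuracy proof has two halves. Lemmas \ref{rare} and \ref{sound} show that $D$ is rarely much too small. Lemmas \ref{regret}--\ref{complete} show that on average it is not much too large.

We begin with two properties of (\ref{trim}). Its integrand is at most $b/q\le b^2$ and vanishes for $s\ge B_{k-1}$, so
\begin{equation}\label{range}
0\le\widehat g_t\le bB_k.
\end{equation}
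Changing every $a_{i,t}$ by at most $\delta$ changes $\widehat g_t$ by at most $b^2\delta$, as one sees by shifting $s$. By the Lipschitz property of the tables, the values of $a_{i,t}$ for two straight chains of a link differ by at most $4B_{k-1}/b^3$. Thus
\begin{equation}\label{osc}
\alpha\,|\widehat g_t(z)-\widehat g_t(z')|\le\theta\qquad\text{for straight chains } z,z'.
\end{equation}

Say that a $0$-link \emph{fails} if $\bar\rho$ is more than $1/H$ below the density at the center of its cell. Say that a $k$-link with $k\ge1$ fails if $\langle\widehat g_t-g_t\rangle_t>B_k/H^2$ in some round. If the link $(x,y)$ does not fail, then in every round
\begin{equation}\label{safe}
U_t^0(x,y)\ge d_\rho(x,y)\quad(k=0),\qquad
U^k_t(x,y)\ge\min_zf_t(z)\ge|x-y|\quad(k\ge1).
\end{equation}
The first inequality holds because $\rho$ on the segment is within $(\sqrt d+2)/H$ of its value at the center. The second follows from (\ref{update}) and $f_{t-1}\ge f_t$. Call a $k$-cell \emph{bad} if one of its $k$-links fails, and let $\zeta=\exp(-H^{\nu/20})$.

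\begin{lem}\label{rare}
Given $\mathcal F_{k-1}$, each $k$-cell is bad with probability at most $\zeta$, and any $J$ distinct $k$-cells are all bad with probability at most $\zeta^{J/5^d}$.
\end{lem}

\begin{proof}
For $k=0$ this follows from Hoeffding's inequality and the independence of the noises. Let $k\ge1$, and fix a link, a round $t$ and a straight chain $z$. Condition on $\mathcal F_{k-1}$ and on the level-$k$ marks of earlier rounds. This fixes $p_t$ and all $a_{i,t}(z)$.

The points $c_i$ are collinear and at least $\ell_{k-1}/(2\kappa)$ apart, so a $(k-1)$-cell contains $O(1)$ of them. For a set $A$ of indices, the number of marked indices in $A$ is therefore a sum of independent variables of size $O(1)$, with mean $q|A|$ and variance $O(qb)$. By Bernstein's inequality, it exceeds $q(|A|+\lfloor\theta b\rfloor)$ with probability at most $\exp(-cb^\nu)$, for a constant $c>0$.

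There are at most $b$ nonempty sets of the form $\{i:a_{i,t}(z)>s\}$, and the integral of their size over $s\ge0$ is $g_t(z)$. Hence $P(\widehat g_t(z)>g_t(z))\le b\exp(-cb^\nu)$. Averaging over $p_t$ and using (\ref{range}) and Markov's inequality gives
\[
P\big(\langle\widehat g_t-g_t\rangle_t>B_k/H^2\big)\le H^2b^2\exp(-cb^\nu).
\]
A union bound over the rounds and the $H^{O(1)}$ links of a cell proves the first claim.

Given $\mathcal F_{k-1}$, whether a $k$-cell is bad depends only on the level-$k$ marks inside the block of $5^d$ $k$-cells centered on it. Among any $J$ cells, at least $J/5^d$ have lattice coordinates that are congruent modulo $5$. Their blocks are disjoint, which proves the second claim.
\end{proof}

There are too many cells to rule out bad ones, and a minimization over routes will seek them out. The next lemma shows that no route can gain much from them. The counting is of the kind used for greedy lattice animals \cite{CGGK}.

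\begin{lem}\label{sound}
For all $x,y\in[0,1]^d$, we have $E\,(d_\rho(x,y)-D(x,y))_+=O(1/H)$.
\end{lem}

\begin{proof}
Call the $3\ell_k$-neighborhood of a $k$-cell its halo. Choose a continuous $\rho'$ with $1\le\rho'\le\rho$ that equals $1$ within $2\ell_k$ of each bad $k$-cell, for every $k$, and equals $\rho$ outside the halos of all bad cells.

We claim that $V^k_t\ge d_{\rho'}$ on $k$-pairs, and argue by induction on $k$. If a link $(x',y')$ fails, then $\rho'=1$ on its segment, so $|x'-y'|=d_{\rho'}(x',y')$. If it does not fail, then $U^k_t(x',y')\ge d_{\rho'}(x',y')$ by (\ref{safe}), the induction hypothesis and the triangle inequality. The claim now follows from (\ref{table}) and (\ref{geo}). In particular, $D(x,y)\ge d_{\rho'}(x,y)$.

Let $\gamma$ be a $\rho'$-geodesic from $x$ to $y$. By (\ref{geo}), its length is at most $\kappa\sqrt d$, and its length between the first and last visits to the halo of a $k$-cell is $O(\ell_k)$. If $\gamma$ meets the halos of $n_k$ bad $k$-cells, then
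\begin{equation}\label{deficit}
d_\rho(x,y)-d_{\rho'}(x,y)\le\int_\gamma(\rho-\rho')\,ds\le\sum_{k=0}^KO(\ell_k)\,n_k.
\end{equation}

Fix $k$ and cut $\gamma$ into $J_k=\lceil\kappa\sqrt d/(H^2\ell_k)\rceil$ arcs of equal length. Record the cube of the lattice $H^2\ell_k\Z^d$ in which each arc starts. The first cube is determined by $x$, so there are at most $3^{dJ_k}$ possible records. Each record confines the $k$-cells whose halos meet $\gamma$ to a fixed set of $O(H^{2d}J_k)$ cells. By Lemma \ref{rare} and the bound $\binom{N}{J}\le(eN/J)^J$,
\[
P(n_k\ge J_k)\le\big(O(H^{2d})\,\zeta^{1/5^d}\big)^{J_k}\le H^{-2}.
\]
So with probability at least $1-1/H$, the right side of (\ref{deficit}) is $\sum_kO(H^{-2}+\ell_k)=O(1/H)$. On the remaining event we use $d_\rho-D\le\kappa\sqrt d$.
\end{proof}

We turn to the upper bound on $D$. The following is a regret bound for optimistic exponential weights \cite{RS}. The factor $1-\theta$ in $L_t$ absorbs the second-order term, in the spirit of \cite{SL}.

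\begin{lem}\label{regret}
For every $k$-link with $k\ge1$, every straight chain $z$ and every outcome,
\[
\sum_{t=1}^T\langle f_{t-1}-\widehat g_t\rangle_t\le L_T(z)+o(B_k).
\]
\end{lem}

\begin{proof}
Let $W_t=\sum e^{-\alpha L_t}$, where the sum is over straight chains. Their number $W_0$ satisfies $\ln W_0=O(b\ln H)$. By the definition of $p_t$,
\[
\frac{W_t}{W_{t-1}}=\frac{\langle e^{\alpha(1-\theta)\widehat g_t}\rangle_t}{\langle e^{\alpha f_{t-1}}\rangle_t}.
\]
The denominator is at least $e^{\alpha\langle f_{t-1}\rangle_t}$ by Jensen's inequality. Let $g_*\ge0$ be the least value of $\widehat g_t$ on straight chains. Since $e^s\le1+s/(1-\theta)$ for $0\le s\le\theta$, Eq.~(\ref{osc}) bounds the numerator by
\[
e^{\alpha(1-\theta)g_*}\big(1+\alpha\langle\widehat g_t-g_*\rangle_t\big)\le e^{\alpha\langle\widehat g_t\rangle_t}.
\]
Multiplying over $t$ and using $W_T\ge e^{-\alpha L_T(z)}$ gives the inequality with error term $\alpha^{-1}\ln W_0=O(B_k\ln H/b)$.
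\end{proof}

Fix a $\rho$-geodesic $\gamma$ of Euclidean length $\ell_K$. Divide it into $b$ arcs of equal length, divide each of these in the same way, and continue down to length $\ell_0$. An arc $P$ of level $k$ has length $\ell_k$, and by (\ref{geo}) its chord has length between $\ell_k/\kappa$ and $\ell_k$. Rounding its endpoints to $G_k$ therefore gives a $k$-link.

If $k\ge1$, let $P_1,\ldots,P_b$ be the children of $P$. Rounding the division points to $G_k$ gives a chain $z^P$ for this link. Call $P$ \emph{bent} if, for some $i$, the $i$th division point is farther than $\ell_{k-1}/(2b^3)$ from the point at fraction $i/b$ of the chord. If $P$ is not bent, then $z^P$ is straight. None of these objects is random.

\begin{lem}\label{bent}
If $\beta_k$ is the fraction of level-$k$ arcs that are bent, then $\sum_{k=1}^K\beta_k\le4b^8$.
\end{lem}

\begin{proof}
Let $\omega(P)$ be the chord vector of $P$ divided by the length of $P$. Then $|\omega(P)|\le1$, and $\omega(P)$ is the average of the $\omega(P_i)$. Put
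\[
\sigma(P)^2=\frac1b\sum_i|\omega(P_i)-\omega(P)|^2=\frac1b\sum_i|\omega(P_i)|^2-|\omega(P)|^2.
\]
The averages of $\sigma^2$ over the levels telescope, and their sum is at most $1$. The $i$th division point deviates from its point on the chord by $\ell_{k-1}|\sum_{j\le i}(\omega(P_j)-\omega(P))|\le b\ell_{k-1}\sigma(P)$. So a bent arc has $\sigma^2\ge1/(4b^8)$.
\end{proof}

We can now introduce the Lyapunov function. For a level-$k$ arc $P$, let $v_t(P)$ be the value of $V^k_t/B_k$ at its endpoints. Then $1=v_0\ge v_1\ge\cdots\ge v_T\ge0$. For each outcome of the survey, this sequence defines an auxiliary random variable $\tau_P\in\{1,\ldots,T+1\}$ through $\Pr(\tau_P>t)=v_t(P)$. One may think of $\tau_P$ as the round in which a typical unit of saving on $P$ is discovered. We use $\Pr$, and the Shannon entropy $h$ in natural units, only for auxiliary variables with the outcome of the survey held fixed. Define
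\[
\Psi(P)=\sum_{t=1}^Tv_t(P)-\mu\,h(\tau_P),\qquad\mu=\frac1{\ln(1/\theta)},
\]
and note that $\theta\le\mu<1/2$.

The entropy term is there because sampling misses an improvement that is concentrated on a few children. Such concentration means that different children improve in different rounds, and averaging them then raises the entropy. Since entropy never exceeds $\ln(T+1)$, it can pay for the missed improvements.

\begin{lem}\label{drift}
Let $P$ be an arc of level $k\ge1$, and let $X=\Psi(P)-\frac1b\sum_i\Psi(P_i)$. Then $X\le5$ always. If $P$ is not bent, then $E[X\mid\mathcal F_{k-1}]\le8\mu$.
\end{lem}

\begin{proof}
Write $v_t=v_t(P)$, $\bar v_t=\frac1b\sum_iv_t(P_i)$ and $\Delta=\sum_{t=1}^T(v_t-\bar v_t)$. Let $I$ be uniform on $\{1,\ldots,b\}$ and, given $I$, let $\bar\tau$ have the law of $\tau_{P_I}$. Then $\Pr(\bar\tau>t)=\bar v_t$. The mutual information of $I$ and $\bar\tau$ is
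\[
\mathcal I=h(\bar\tau)-\frac1b\sum_ih(\tau_{P_i})\ge0,
\]
and it is $\mathcal F_{k-1}$-measurable. Rounding moves points by $O(\ell_k/H^3)$, so the Lipschitz property of the tables gives
\begin{equation}\label{round}
\frac{f_t(z^P)}{B_k}=\bar v_t+O(H^{-2}),\qquad
\frac{a_{i,t}(z^P)}{B_k}=\Pr(I=i,\ \bar\tau=t)+O(H^{-3}).
\end{equation}

\emph{Step 1: a bound for every arc.} The first option in (\ref{update}) gives $v_t\le\bar v_{t-1}+O(H^{-2})$. The maximum in (\ref{table}) does no harm here, because $f_{t-1}(z^P)$ is at least the length of the link. Summing over $t$ gives $\sum_t(v_t-\bar v_t)_+\le1+O(T/H^2)\le2$. Hence
\[
\Delta\le2,\qquad\sum_t|v_t-\bar v_t|\le4-\Delta.
\]
Couple $\tau_P$ and $\bar\tau$ through their quantile functions, and put $Z=\bar\tau-\tau_P$. The mean of $|Z|$ equals $\sum_t|v_t-\bar v_t|$. Gibbs' inequality, applied with the law $2^{-|j|}/3$ on $\Z$, gives $h(Z)\le\ln3+(4-\Delta)\ln2\le6-\Delta$. Since $h(\bar\tau)\le h(\tau_P)+h(Z)$, we obtain
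\begin{equation}\label{X}
X=\Delta+\mu\big(h(\bar\tau)-h(\tau_P)\big)-\mu\mathcal I\le(1-\mu)\Delta+6\mu-\mu\mathcal I.
\end{equation}
In particular, $X\le5$.

\emph{Step 2: the delay on an arc that is not bent.} If the link of $P$ does not fail, then (\ref{table}), (\ref{update}) and (\ref{safe}) give
\[
v_t\le\langle f_{t-1}-\widehat g_t\rangle_t/B_k+O(H^{-2}).
\]
If it fails, the same bound holds with $b+1$ added, by (\ref{range}). By Lemma \ref{rare}, this addition contributes at most $T(b+1)\zeta=o(1)$ to the conditional expectation of the sum. Lemma \ref{regret} with $z=z^P$ and Eq.~(\ref{round}) now yield
\begin{equation}\label{delay}
E[\Delta\mid\mathcal F_{k-1}]\le(1-\bar v_T)-\frac{1-\theta}{B_k}\sum_{t=1}^TE[\widehat g_t(z^P)\mid\mathcal F_{k-1}]+o(1).
\end{equation}

Applying Jensen's inequality inside (\ref{trim}), we find that $E[\widehat g_t(z^P)\mid\mathcal F_{k-1}]$ is at least
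\[
\int_0^\infty\big(\#\{i:a_{i,t}(z^P)>s\}-\lfloor\theta b\rfloor\big)_+ds.
\]
This is the sum of the $a_{i,t}(z^P)$ with the $\lfloor\theta b\rfloor$ largest removed. Let $A_t$ be the set of removed indices, and let $\pi=\Pr(\bar\tau\le T,\ I\in A_{\bar\tau})$. By (\ref{round}), the sum in (\ref{delay}) is at least $B_k(1-\bar v_T-\pi-o(1))$. Therefore
\[
E[\Delta\mid\mathcal F_{k-1}]\le\theta+\pi+o(1).
\]

\emph{Step 3: entropy pays for the removed terms.} If $I$ and $\bar\tau$ were independent, the event defining $\pi$ would have probability at most $\theta$. The data processing inequality for relative entropy, applied to the indicator of this event, gives $\mathcal I\ge\pi\ln(1/\theta)-\ln2$. That is, $\pi\le\mu(\mathcal I+\ln2)$. Substituting in (\ref{X}), the terms in $\mathcal I$ have a nonpositive sum, and
\[
E[X\mid\mathcal F_{k-1}]\le\theta+\mu\ln2+6\mu+o(1)\le8\mu.\qedhere
\]
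\end{proof}

\begin{lem}\label{complete}
If $x,y$ are the endpoints of a geodesic of Euclidean length $\ell_K$, then
\[
E\,V_T^K(x,y)\le d_\rho(x,y)+\big(8\mu/\nu+o(1)\big)B_K.
\]
\end{lem}

\begin{proof}
Subdivide the geodesic $\gamma$ as above. The density varies by $O(1/H)$ within $O(\ell_0)$ of a level-$0$ arc $P$, and the mean absolute error of $\bar\rho$ is at most $M/H^2$. So for $t\ge1$,
\[
E\,v_t(P)\le\frac1{B_0}\int_P\rho\,ds+O(1/H).
\]
The average of $E\,\Psi$ over the $b^K$ arcs of level $0$ is thus at most $T\big(d_\rho(x,y)/B_K+O(1/H)\big)$. By Lemmas \ref{bent} and \ref{drift}, this average increases by at most $8\mu K+20b^8$ between level $0$ and level $K$. Finally,
\[
Tv_T(\gamma)\le\sum_{t=1}^Tv_t(\gamma)\le\Psi(\gamma)+\mu\ln(T+1).
\]
Take expectations, divide by $T\ge\nu K$, and use (\ref{sizes}).
\end{proof}

We now have both halves of the accuracy bound.

\begin{proof}[Proof of Theorem \ref{survey}]
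Fix $x,y$ in the cube. A geodesic between them has length at most $\kappa\sqrt d$. Cut it into arcs of length $\ell_K$ and one shorter remainder, and round the cut points to $G_K$. This gives a sequence that is admissible for $D(x,y)$. The rounding costs $O(H^{-3})$ in total, and the remainder costs at most $B_K=o(1)$. By Lemma \ref{complete},
\[
E\,D(x,y)\le d_\rho(x,y)+16\kappa^2\sqrt d\,\mu/\nu+o(1).
\]
Since $|s|=s+2(-s)_+$, Lemma \ref{sound} gives
\[
E\,|D(x,y)-d_\rho(x,y)|\le16\kappa^2\sqrt d\,\mu/\nu+o(1).
\]

The net does not depend on $\theta$ or $\lambda$, and $\mu\to0$ as $\theta\to0$. Choose $\theta$ small and then $\lambda_0$ large. By Markov's inequality and a union bound, all pairs of net points then have error at most $\epsilon/2$ with probability at least $7/8$. Moving two points to the net changes their distance by at most $\epsilon/2$, so on this event $\widehat D$ has error at most $\epsilon$ everywhere.

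Since $2\nu<\eta$, Proposition \ref{cost} and Markov's inequality show that the survey aborts with probability $o(1)$. This is below $1/8$ when $\lambda_0$ is large. The constant $C$ accounts for replacing $\lambda$ by $\max(\lambda,\lambda_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Placing agents at the centers of the $\Omega_i$ shows that $\Phi^*\le\Gamma/2$. On the other hand, $n$ Euclidean balls of radius $\Phi^*$ cover $\Omega$, so $n(2\Phi^*)^d\ge1$ and $\Phi^*\ge1/(4m)$. In particular, $a=O(\Phi^*)$.

The rescaled density on $\Omega_i^+$ is $a\Lambda$-Lipschitz, and $a\Lambda=O(R)$. Suppose that $2^j\ge a\Lambda$. By Theorem \ref{survey} and Hoeffding's inequality, more than half of an agent's surveys in stage $j$ succeed, except with probability $e^{-j}/n$. If $y\in\Omega_i$ and $x\notin\Omega_i^+$, then $d_\rho(y,x)\ge\Gamma$. So with probability at least $1-e^{-j}$,
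\[
|D_j-\min(d_\rho,\Gamma)|\le a\epsilon_j\quad\text{on }\Omega\times\Omega.
\]
On this event the chosen stations satisfy $\min(\Phi,\Gamma)\le\Phi^*+2a\epsilon_j$. Once $j$ exceeds a constant, the right side is less than $\Gamma$, and so $\Phi\le(1+O(\epsilon_j))\Phi^*$. The Borel--Cantelli lemma gives convergence with probability one.

For the quantitative statement, take $j_0=\lceil\log_2R\rceil+C_1$, where the integer $C_1$ depends on $d,\kappa,M,\epsilon$. If $C_1$ is large, then with probability at least $1-\epsilon$ every stage $j\ge j_0$ produces $(1+\epsilon)$-optimal stations. Since $\epsilon_j\to0$ and $C(\epsilon_j,\epsilon_j)=O(j)$, stage $j$ takes $O(2^{j(d-1+\eta)}\ln 2n)$ steps. For $d\ge2$ it needs travel $O(a\,2^{j(d-2+\eta)}\ln2n)$ per agent. Let $N_0$ be the end of stage $j_0$, and sum over $j\le j_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{route}]
We may assume that $\lambda$ is large. Put $s_j=\lambda^{-j\eta}$ and $J=\lceil1/\eta\rceil+1$, and let $\delta$ be a small constant. For $j=0,\ldots,J$ we construct a sequence of $O(1/s_j)$ waypoints from $x$ to $y$ with steps of length $O(s_j)$, starting from $(x,y)$.

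A geodesic joining two consecutive waypoints lies in a ball of radius $O(s_j)$ and can be cut into $O(\lambda^\eta)$ steps of length at most $s_{j+1}$. Cover the ball by $O(\lambda^{d\eta})$ cubes of side $O(s_{j+1})$ so that every such step lies in one cube. Survey each cube to accuracy $\delta s_{j+1}$, using medians of $O(\ln\lambda)$ runs. With probability at least $3/4$, all the estimates in all passes are accurate. Among sequences in the ball obeying these bounds on the number and length of steps, choose one of least estimated cost. The sum of its true step distances exceeds the distance between the two waypoints by $O(\delta s_j)$.

Each pass therefore adds $O(\delta)$ to the total cost, with a constant independent of $\delta$. Since $d\ge2$, it uses
\[
O\big(s_j^{-1}\lambda^{d\eta}(1+\lambda s_{j+1})^{d-1+\eta}\ln\lambda\big)\le\lambda^{d-1+O(\eta)}
\]
measurements. After the last pass, $\rho$ varies by $O(\lambda s_J)=o(1)$ near each step, so straight segments cost at most $1+o(1)$ times the true distances. Choose $\delta$ small and rescale $\eta$.
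\end{proof}

It remains to prove the lower bound. We hide thin roads in a random half of the domain. An optimal configuration places fewer agents where there are roads, and a procedure that has not found them cannot safely do so.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\mathcal N(s)$ be the least number of closed unit balls that cover a cube of side $s$. It is monotone, satisfies $\mathcal N(js)\le j^d\mathcal N(s)$ for positive integers $j$, and is at least $(s/2)^d$. Hence $\mathcal N(s)/s^d$ tends to a limit $\vartheta\in(0,\infty)$. Choose constants
\[
\frac{1+2\kappa^d}{3}<A_1<A_2<A_3<\kappa^d,
\]
and put $r_i=(\vartheta A_i/n)^{1/d}$, $\epsilon_0=r_2/r_1-1$ and $\beta=1-A_2/A_3$. We will choose a large constant $S$, then a small constant $\sigma$ with $1/\sigma$ an integer, and finally $n_0$ and $c$. In this proof, let $m=\lfloor n^{1/d}/S\rfloor$ and $a=1/m$. The ratios $a/r_i$ lie between fixed positive multiples of $S$.

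\emph{Step 1: the random terrain.} Divide $\Omega$ into $m^d$ blocks of side $a$. Make each block \emph{fast} or \emph{slow} with equal probability, independently. In a fast block, take the points of a grid of mesh $\sigma a$ that are at least $2\sigma a$ from the boundary, and join every two by a segment. Translate this road network by an independent uniform vector in $[0,\sigma a]^d$. Set
\[
\rho(z)=\min\{\kappa,\ 1+\Lambda\,\mathrm{dist}(z,\text{roads})\}.
\]
This density is $\Lambda$-Lipschitz, and it equals $\kappa$ outside tubes of radius $(\kappa-1)/\Lambda$ around the roads. If $c$ is small, then $n\le c\Lambda^d$ makes this radius less than $\sigma a$, so the tubes stay inside their blocks. The tubes of a block have volume $O(a\Lambda^{1-d})$. Because of the random translation, a fixed point lies in them with probability at most $p=C_2(\Lambda a)^{1-d}$, where $C_2$ depends on $d,\kappa,\sigma$.

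\emph{Step 2: the optimum.} In a fast block, $d_\rho(x,y)\le|x-y|+O(\sigma a)$. So $\mathcal N(a/(r_1-O(\sigma a)))$ agents cover it within distance $r_1$, while $\mathcal N(\kappa a/r_1)$ agents cover a slow block. In both cases the centers of the balls may be projected into the block. For large $S$ and small $\sigma$, these two numbers are within a factor arbitrarily close to $1$ of $na^d/A_1$ and $\kappa^dna^d/A_1$. By the choice of $A_1$, it follows that $\Phi^*\le r_1$ whenever at least a third of the blocks are fast. This has probability at least $0.97$ if $n_0$ is large.

\emph{Step 3: what a good configuration must know.} Suppose that $\Phi(x)\le r_2$, and consider a slow block. A curve of cost at most $r_2$ that starts in the concentric cube of side $a-3r_2$ stays inside the block, and so has length at most $r_2/\kappa$. The interior of the block therefore contains at least
\[
\mathcal N\big(\kappa(a-3r_2)/r_2\big)\ge(A_3/A_2)\,na^d
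\]
agents, if $S$ is large. Call a block \emph{sparse} if its interior contains fewer than $(A_3/A_2)na^d$ agents. By counting agents, every configuration has at least $\beta m^d$ sparse blocks. If $\Phi(x)\le r_2$, all of them must be fast.

\emph{Step 4: what the procedure can know.} Fix the internal randomness of the procedure. Say that a block is \emph{hit} when a measurement in it returns a value below $\kappa$, and let $u=\beta/(100p)$. Since $m^du$ is of order $n^{1/d}\Lambda^{d-1}$, at most $\beta m^d/4$ blocks receive more than $u$ measurements when $c$ is small.

Now fix the terrain in all blocks but one. Until that block is hit, the procedure behaves exactly as it would if the block were slow. So the block is hit within its first $\lfloor u\rfloor$ measurements with probability at most $up=\beta/100$. By Markov's inequality, with probability at least $0.96$ this happens in at most $\beta m^d/4$ blocks. On that event at most $\beta m^d/2$ blocks are hit, and so at least $\beta m^d/2$ sparse blocks are not hit.

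The event that a given transcript occurs is an intersection of conditions on single blocks, so the blocks are independent given the transcript. A block that was not hit is slow with conditional probability at least $1/2$, because a slow block always returns $\kappa$. Hence
\[
P\big(\Phi(x)\le r_2\big)\le0.04+2^{-\beta m^d/2}\le0.07
\]
if $n_0$ is large. Together with Step 2, this gives $P(\Phi(x)\le(1+\epsilon_0)\Phi^*)\le0.1$ for the random terrain. Averaging over the internal randomness, the same bound holds for at least one fixed $\rho$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Our theorems identify the exponent of the roughness at fixed accuracy. They do not give a good rate as $\epsilon\to0$ for a fixed terrain: the proof takes $\theta$ exponentially small in a power of $1/\epsilon$, and $\lambda_0$ far larger than $1/\theta$. For this reason we report no simulations. The surveys are local and need no communication, but the stations are chosen by exhaustive search from shared tables, and we do not claim that this search takes time polynomial in $n$.

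It remains open whether the factor $R^\eta$ can be replaced by a power of $\ln R$, and whether the area law holds with a constant that is polynomial in $1/\epsilon$.

\end{document}
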